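# The Control Effort of Cooperative Target Capture over Switched Dynamic Graphs: Tight Exponents under Link Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much control effort $n$ constant-speed interceptors must lose by choosing their common impact time in flight. We compare the total integrated squared lateral acceleration with that of the best centralized plan, in the worst case over launches. The target is stationary, direct flight times lie in $[1,2]$, and impact is required by time $3$. Each interceptor knows its own state exactly, and accelerations are not bounded.

If the impact time is a function of the initial time-to-go estimates used by Sinha and Kumar, with a fixed navigation constant, the ratio is $\Omega(n)$ even with instantaneous links. We then allow arbitrary guidance laws over connected undirected graphs with latency $h\le 1/(4n)$ per hop. With $Z=n^3h^2$, the least ratio is $\Theta(1+\min\{Z,n^{1/3}\})$ under arbitrary switching and $\Theta(1+Z^{1/7})$ on the worst fixed graph. For switching with a minimum dwell time of two hops, it is of order $1+Z^{1/5}$, up to a factor $\ln^{2/5}(e+Z)$. We also treat every longer dwell time and every individual fixed graph. One leaderless law with two tuning parameters gives all the upper bounds.

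## I. Introduction

Simultaneous arrival is commonly arranged by steering the vehicles' time-to-go estimates to a common value [2]. Sinha and Kumar [1] develop this approach for 3D engagements without radial acceleration. Their interceptors communicate over a switched graph, seek agreement within a predefined time, and divide the command between pitch and yaw by minimizing an instantaneous cost. The impact time emerges from the consensus. It is natural to ask whether this design, or any other, can also guarantee that the total effort is nearly minimal.

Choosing a common arrival time to reduce a team cost goes back at least to [3], and to [4] for salvos. Minimum-effort guidance of one vehicle is studied in [5], [6], and salvos under switching and delay in [7]. Recent laws for constant-speed teams use max-consensus either in flight [8] or before the mission [9]. To our knowledge, no earlier work gives a lower bound on the worst-case effort ratio that holds for all distributed salvo laws, or determines its growth with the swarm size.

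The obstacle is that a vehicle without radial acceleration cannot recover lost time. A misaligned interceptor should turn sharply if the rest of the swarm would otherwise wait for it, and gently if the others are misaligned too. It may have to decide before it can tell these cases apart. In the model of Section II, we show that

- an impact time determined by the initial time-to-go estimates of [1] costs a factor $\Omega(n)$, and no other continuous estimate that is exact on a collision course beats order $n^{1/3}$;
- when crossing $n$ links takes a fixed positive time of at most $1/4$, the best ratio over all laws has exponent $1/3$ under arbitrary switching, $1/5$ with a dwell time of two hops, and $1/7$ on the worst fixed graph;
- in each of these three classes, a bounded ratio is possible exactly when the time to cross $n$ links is $O(n^{-1/2})$.

The worst-case comparison with a fully informed optimum follows [10], [11], and the network model is that of [12]. Indistinguishability arguments and partitions into balls are standard in distributed computing. A star with a moving center, related to Lemma 4(a), appears in [13]. The selection step in Lemma 8 is a weighted Turán argument of the kind used for feedback graphs [14].

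Section II states the model and estimates the effort of one vehicle. Section III develops the lower bounds. Section IV constructs the guidance law and matches the bounds, and Section V concludes.

## II. Background and Problem Formulation

Place the target at the origin of $\mathbb R^3$ and let $n\ge2$. Let $\mathbf p_i$ be the position of interceptor $i$ divided by its constant speed $V_i$. The kinematics of [1] become

$$\dot{\mathbf p}_i=\mathbf v_i,\qquad |\mathbf v_i|=1,$$

with lateral acceleration $V_i\dot{\mathbf v}_i$. Write $\rho_i=|\mathbf p_i|$, and let $\sigma_i\in[0,\pi]$ be the lead angle between $\mathbf v_i$ and the line of sight. Put

$$\tau_i=\rho_i(0),\qquad y_i=1-\cos\sigma_i(0).$$

Thus $\tau_i$ is the direct flight time. We call interceptor $i$ *aligned* if $y_i=0$.

**Assumption 1.** Launches have $\tau_i\in[1,2]$ and arbitrary headings. All interceptors must first reach the target at a common time $T_f\le3$. Each knows its own state exactly, and no acceleration limit is imposed.

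A deadline is needed because the effort can be made arbitrarily small by very long flights (compare [5]). The effort is

$$J=\sum_iJ_i,\qquad J_i=\int_0^{T_f}|\dot{\mathbf v}_i|^2\,dt.$$

Let $J^*$ be its infimum over all trajectories and impact times allowed by Assumption 1 for the given launch. Suppose the integrand is replaced by the square of any weighted $\ell$-norm cost of [1]. Then only our constants change, provided speeds and weights stay between fixed positive bounds. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

Communication proceeds in rounds of length $h>0$. In round $s$, messages sent at time $(s-1)h$ cross the edges of a connected undirected graph $\mathcal G_s$ and arrive at time $sh$. The set of interceptors that $i$ has *heard from* is given by

$$S_i(0)=\{i\},\qquad S_i(s)=S_i(s-1)\cup\bigcup_{j\in\mathcal N_i(\mathcal G_s)}S_j(s-1).$$

A switching signal has *dwell time* $k$ if each maximal run of equal consecutive graphs lasts at least $k$ rounds.

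**Definition 1.** A *guidance law* assigns trajectories satisfying Assumption 1 to every launch and every signal in a given class. It is *distributed* if, for each signal and each $q\ge0$, the trajectory of $i$ up to time $(q+1)h$ depends only on the launch states in $S_i(q)$. Its *ratio* is the least $R$ such that $J\le RJ^*$ always holds.

This definition allows identifiers, unlimited messages and memory, and advance knowledge of the signal. The law of Section IV does not need to know the signal in advance.

**Problem.** Find the infimum $\mathcal R_k$ of the ratio over distributed laws for signals with dwell time $k$, and the corresponding infimum $\mathcal R(\mathcal G)$ for a fixed graph $\mathcal G$.

By connectivity, a flooded message reaches a new vertex in every round until it has reached all of them. Hence $T_s=nh$ is an agreement time that can be guaranteed in advance. Our bounds are expressed through

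$$Z=nT_s^2=n^3h^2.$$

We first replace the optimal control problem by an explicit function. For $T>\tau_i$, define

$$f_i(T)=\frac{y_i^2}{T-\tau_i}+(T-\tau_i).\tag{1}$$

Set $f_i(\tau_i)=0$ if $y_i=0$, and $f_i(T)=\infty$ in all other cases with $T\le\tau_i$. Throughout, a fraction with numerator $y_i^2=0$ is zero. Note that $f_i\ge2y_i$.

**Lemma 1.** *Suppose an interceptor with data $(\tau,y)$ reaches the target at time $T\le3$ with effort $J$. Let $\mathbf e$ be its initial line-of-sight direction and $\delta(t)=\int_0^t(1-\mathbf v\cdot\mathbf e)$. For $0<t\le T$:*

*(a) $T\ge\tau+\delta(t)$;*

*(b) $J\ge f(T)/7$;*

*(c) if $\delta(t)\le yt/4$, then $J\ge y/(2t)$.*

*Proof.* Since $\int_0^T\mathbf v=\tau\mathbf e$, we have $\delta(T)=g:=T-\tau$. This gives (a), because $\delta$ is nondecreasing.

If $g=0$, the flight is straight and (b) holds. Otherwise, Wirtinger's inequality for $\mathbf v$ minus its mean gives

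$$J\ge(\pi/T)^2\,(T-\tau^2/T)\ge g.$$

The function $u=1-\mathbf v\cdot\mathbf e=|\mathbf v-\mathbf e|^2/2$ satisfies $|\dot u|\le\sqrt{2u}\,|\dot{\mathbf v}|$ and $\min u\le g/T\le g$. Therefore

$$y=u(0)\le g+\sqrt{2gJ}\le(1+\sqrt2)\sqrt{gJ}.$$

Thus $y^2/g\le6J$, which proves (b).

In (c), $u\le y/4$ somewhere in $[0,t]$. So $|\mathbf v-\mathbf e|$ falls from $\sqrt{2y}$ to at most $\sqrt{y/2}$ within time $t$, and Cauchy–Schwarz gives $tJ\ge y/2$. ∎

**Lemma 2.** *Let $0\le t_0\le1/4$ and $0<c\le1/4$. Let an interceptor fly in a plane through the target as follows. It holds its lead angle until $t_0$, reduces it linearly to zero during $[t_0,t_0+c]$, and flies straight until time $1/2$. This costs at most $15y/c$, and*

$$E:=\tfrac12+\rho(\tfrac12)\in[\tau,\ \tau+y(t_0+c)].$$

*For any $T\in[E,3]$, the flight can be continued to first reach the target at $T$, with further effort $\lesssim T-E$.*

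*Proof.* In planar flight, $\dot\rho=-\cos\sigma$ and $|\dot{\mathbf v}|=|\dot\sigma-\sin\sigma/\rho|$. The bounds on $E$ follow by integrating $1-\cos\sigma$. On $[0,1/2]$ we have $\rho\ge1/2$, so the effort is at most $2\sigma(0)^2/c+4\sigma(0)^2$. This is at most $15y/c$, since $\sigma^2\le5(1-\cos\sigma)$ on $[0,\pi]$.

On $[1/2,T]$ use

$$\sigma(t)=\min\{\pi/2,\ \gamma(t-\tfrac12),\ \gamma(T-t)\}.$$

The integral of $\cos\sigma$ equals $T-1/2$ for $\gamma=0$ and is at most $2/\gamma$ for $\gamma>0$. By continuity it equals $\rho(1/2)$ for some $\gamma\in[0,4]$.

On $[T-1/4,T]$ we have $\sigma=\gamma(T-t)\le1$. Hence, for $1/2\le t<T$,

$$\rho(t)=\int_t^T\cos\sigma\ge\tfrac12\min\{T-t,\tfrac14\}\ge\frac{T-t}{20}.$$

There is therefore no early impact, and $|\dot{\mathbf v}|\le21\gamma$. The interval $[T-1/4,T]$ also gives $T-E=\int_{1/2}^T(1-\cos\sigma)\ge\gamma^2/960$. ∎

Write $F_S=\sum_{i\in S}f_i$, and let $F$ be the sum over the whole swarm. Let $T^*$ minimize $F$ over $\mathbb R$, and put $F^*=F(T^*)$ and $g_i=T^*-\tau_i$. Then

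$$F^*\le7J^*,\qquad J^*\lesssim F(T)\quad\text{for every }T\le3.\tag{2}$$

The first inequality follows from Lemma 1(b). For the second, when $F(T)$ is finite, apply Lemma 2 with $t_0=0$ and $c=\min\{1/4,(T-\tau_i)/y_i\}$, taking $c=1/4$ if $y_i=0$.

## III. Limits on Cooperative Control Effort

With a common navigation constant $N>2$ and no uncertainty, the time-to-go estimate of [1] is

$$\phi(\rho,\sigma)=\rho\left(1+\frac{\sin^2\sigma}{4N-2}\right).\tag{3}$$

The command in [1] cancels the kinematics and leaves a closed consensus equation for these estimates. For a given signal, the agreed impact time is then a function of their initial values. This feature alone limits efficiency, whichever consensus rule and control allocation are used.

**Theorem 1.** *Let $\phi$ be continuous with $\phi(\rho,0)=\rho$. Under Assumption 1, consider a guidance law, not necessarily distributed, whose impact time for a given signal is a function of $(\phi(\tau_i,\sigma_i(0)))_{i=1}^n$. Its ratio is $\gtrsim n^{1/3}$. For the estimate (3), its ratio is also $\gtrsim n/N^2$.*

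*Proof.* Assume the ratio $R$ is finite. Take $\tau=3/2$ and a small $\sigma>0$, so that $y=1-\cos\sigma\le1/2$ and $\phi(\tau,\sigma)\in[1,2]$. Write $\phi(\tau,\sigma)=\tau+\kappa y$.

If all interceptors are aligned with direct time $\tau+\kappa y$, then $J^*=0$, which forces $T_f=\tau+\kappa y$. The launch in which all have data $(\tau,y)$ has the same estimates, and hence the same $T_f$. For this launch, Lemma 1(b) gives $\kappa>0$ and $J\ge ny/(7\kappa)$, while $J^*\lesssim F(\tau+y)=2ny$. Since also $R\ge1$, we obtain $R\gtrsim1/\kappa'$, where $\kappa'=\min\{\kappa,1\}$.

Next give interceptor 1 the data $(\tau,y)$, and align the others with direct time $T=\tau+\kappa'y/2$. Replacing interceptor 1 by an aligned one with direct time $\tau+\kappa y$ would not change $T_f$. Hence $T_f\ge\tau+\kappa y$, and

$$J\ge(n-1)\kappa'y/14,\qquad J^*\lesssim F(T)\le3y/\kappa'.$$

Thus $R\gtrsim n\kappa'^2$. The two bounds together give $R^3\gtrsim n$. For (3), $\kappa'\ge1/(4N-2)$. ∎

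With instantaneous links, a law can escape Theorem 1 by sharing all launch data. With latency there is a loss that no law can avoid. In the next two lemmas we call the interceptors $1,\dots,K$ *marked*.

**Lemma 3.** *Fix a signal, an integer $q\ge0$, and $0<t\le\min\{1,(q+1)h\}$. Let $A=\{1,\dots,K\}\subseteq B$ and $|B|=M$, with $S_i(q)\subseteq B$ for all $i\in A$. Suppose that either*

*(a) $S_i(q)\cap A=\{i\}$ for all $i\in A$; or*

*(b) $S_i(q)\cap A\subseteq\{1,\dots,i\}$ for all $i\in A$, and $KMt^2(1+\ln K)^2\le1$.*

*Then every distributed law has ratio $\gtrsim\min\{nt^2,\ \beta/t\}$, where $\beta=\sqrt{K/M}$.*

*Proof.* We may assume $\beta\ge t$, since every ratio is at least 1. Fix $y\in(0,1/2]$ and put $L=1+\ln K$. Give the marked interceptors $y_i=y$ and align all the others. Choose the direct times as follows.

- In case (a), take $\tau_i=1$ on $A$ and $\tau_j=1+yt/8$ on $B\setminus A$.
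- In case (b), take $\tau_i=1+(i-1)Lyt$ on $A$ and $\tau_j=1$ on $B\setminus A$. The hypothesis gives $KLt\le\beta$.

Outside $B$, use the direct time $T_0=\tau_K+\beta y$. In both cases $T_0\le1+2\beta y\le2$, and

$$F(T_0)\le Ky/\beta+2M\beta y=3Ky/\beta.$$

If $\delta_i(t)\le yt/4$ for every marked $i$, Lemma 1(c) gives $J\ge Ky/(2t)$. By (2), the ratio is then $\gtrsim\beta/t$.

Otherwise, choose a marked $i$ with $\delta_i(t)>yt/4$ and form a second launch. Keep the launch states of $i$ and of $B\setminus A$, and in case (b) also those of $1,\dots,i-1$. Align everyone else with direct time $T_1=\tau_i+yt/8$.

The states in $S_i(q)$ are unchanged, so $\delta_i(t)$ is unchanged. Lemma 1(a) gives $T_f\ge T_1+yt/8$. Every direct time in the second launch is at most $T_1$, so Lemma 1(b) gives $J\ge nyt/56$.

For this launch, $F(T_1)=8y/t+yt/8\le9y/t$ in case (a). In case (b),

$$F(T_1)\le\frac{8y}{t}+\sum_{l=1}^{K-1}\frac{y}{lLt}+MKLyt\le\frac{10y}{t}.$$

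By (2), the ratio is $\gtrsim nt^2$. ∎

The lemma also holds for the expected effort of randomized laws, even with shared randomness. To see this, split according to whether every marked $i$ has $\delta_i(t)\le yt/4$ with probability at least $1/2$. This loses only a factor of two. Moreover, $y$ can be arbitrarily small, so the difficult launches need neither large lead angles nor large differences in flight time.

We now construct signals to which Lemma 3 applies. The marked interceptors move their attachment points along a fixed path, just ahead of the information they must not receive.

**Lemma 4.** *(a) For $K=\lceil n/2\rceil$ and $q=\lfloor n/2\rfloor$, some signal has $S_i(q)\cap A=\{i\}$ for all marked $i$.*

*(b) Let $K,k,q\ge1$ and $M=q+4Kk\le n$. There are a signal with dwell time $k$ and a set $B\supseteq A$ of size $M$ such that $S_i(q)\subseteq B\setminus\{i+1,\dots,K\}$ for all marked $i$.*

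*Proof.* The unmarked interceptors form a fixed path $u_1,\dots,u_{n-K}$, and each marked interceptor is attached to it as a leaf. The last graph specified is kept forever.

(a) In round $s\le q$, attach all marked interceptors to $u_{q+1-s}$. By induction, after round $s$ a path vertex $u_l$ can hold marked data only if $l\ge q+1-s$. Hence $u_{q+1-s}$ holds none when it sends its messages in round $s$.

(b) Let $P=\lceil q/k\rceil$. For $0\le p<P$, attach $i$ to $u_{(i+P-p)k}$ during rounds $pk+1,\dots,(p+1)k$. These vertices exist because

$$K+(K+1+P)k\le M\le n.\tag{4}$$

Fix $a\in\{2,\dots,K+1\}$. Consider the launch data of the marked $j\ge a$ and of the $u_l$ with $l>(a+P)k$. We claim that after round $s\le Pk$ these data are held only by marked $j\ge a$ and by $u_l$ with $l>(a+P)k-s$.

This is true for $s=0$. In a round $s$ with $pk<s\le(p+1)k$, there are three kinds of transmission to check.

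- Along the path, the data advance by at most one vertex.
- A marked $j\ge a$ sends to an index at least $(a+P)k-pk>(a+P)k-s$.
- A marked $j<a$ receives from an index at most $(a+P)k-(p+1)k\le(a+P)k-s$, which holds none of the data.

This proves the claim. Taking $a=i+1$ gives

$$S_i(q)\subseteq\{1,\dots,i\}\cup\{u_l:l\le(K+1+P)k\}.$$

By (4), these sets together fit in a set $B$ of size $M$. ∎

## IV. Cooperative Guidance Attaining the Limits

Let $D=n-1$ for a switched network, and let $D$ be the diameter for a fixed graph. Assume $Dh\le1/4$. The law has an integer parameter $0\le q\le D$ and a real parameter $\lambda>0$. We abbreviate $S_i(q)$ to $S_i$.

1. For $q$ rounds, each interceptor holds its lead angle and forwards all triples $(j,\tau_j,y_j)$ that it knows.
2. Interceptor $i$ then computes
$$d_i=\min_T\{T+\lambda F_{S_i}(T)\},\qquad x_i=d_i-\tau_i.\tag{5}$$
It makes the turn of Lemma 2 with $t_0=qh$ and $c_i=\min\{1/4,\ x_i/(2y_i)\}$, taking $c_i=1/4$ if $y_i=0$.
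3. The resulting value $E_i$ is already known to $i$ at time $qh$. During the next $D$ rounds, the swarm computes $T_f=\max_iE_i$ by flooding.
4. From time $1/2$, each interceptor follows the continuation in Lemma 2 with $T=T_f$.

The law is well defined. Indeed, $x_i>0$ whenever $y_i>0$, flooding ends by time $1/2$, and $E_i\le2+2\cdot\frac12=3$.

The number $d_i$ serves as a private deadline. Whatever the unheard interceptors' states are, $d_i\le T^*+\lambda F^*$.

Let $T_i$ attain the minimum in (5). Then $d_i\ge T_i\ge\max_{j\in S_i}\tau_j$ and $d_i-T_i=\lambda F_{S_i}(T_i)$. Consequently,

$$x_i\ \ge\ d_i-\max_{j\in S_i}\tau_j\ \ge\ \lambda\sum_{j\in S_i}\left[\frac{y_j^2}{d_i-\tau_j}+(\tau_i-\tau_j)_+\right].\tag{6}$$

**Lemma 5.** *With $H=\sum_iy_i^2/x_i$, the law satisfies*

$$J\lesssim(1+n\lambda+nq^2h^2)F^*+H.$$

*Proof.* If $y_i=0$, then $E_i=\tau_i\le T^*$. Otherwise,

$$E_i\le\tau_i+y_iqh+x_i/2\le\max\{\tau_i+2y_iqh,\ d_i\}.$$

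We have $2y_iqh\le g_i+q^2h^2y_i^2/g_i$ and $d_i\le T^*+\lambda F^*$. It follows that $T_f\le T^*+(\lambda+q^2h^2)F^*$. By Lemma 2, the effort after time $1/2$ is

$$\lesssim\sum_i(T_f-\tau_i)\le(1+n\lambda+nq^2h^2)F^*.$$

The effort before time $1/2$ is at most $15\sum_i(4y_i+2y_i^2/x_i)\le30(F^*+H)$. ∎

It remains to bound $H$. This is simplest when groups of interceptors have all heard from one another.

**Lemma 6.** *Suppose the swarm can be partitioned into clusters of size at least $m$, with each cluster contained in $S_i$ for all its members $i$. Then $H\le(1+(\lambda m)^{-1/2})F^*$. For $\lambda=n^{-2/3}m^{-1/3}$,*

$$J\lesssim\big(nq^2h^2+(n/m)^{1/3}\big)J^*.\tag{7}$$

*Proof.* A cluster whose members are all aligned contributes nothing to $H$. For any other cluster $C$, put

$$d=\min_{i\in C}d_i,\qquad\bar\tau=\max_{j\in C}\tau_j,\qquad G(T)=\sum_{j\in C}\frac{y_j^2}{T-\tau_j}.$$

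The cluster contributes at most $G(d)$ to $H$. If $d\ge T^*$, this is at most $F_C(T^*)$.

Suppose $d<T^*$. Applying (6) to a member that attains $d$ gives $\lambda G(d)\le d-\bar\tau$. The function $(T-\bar\tau)G(T)$ is nondecreasing for $T>\bar\tau$, so

$$\lambda G(d)^2\le(T^*-\bar\tau)\,G(T^*)\le F_C(T^*)^2/m.$$

Summing over clusters bounds $H$. Lemma 5 and (2) then give (7). ∎

The clusters occur only in the analysis, and the interceptors do not need to find them.

**Theorem 2 (fixed graphs).** *Let Assumption 1 hold, and let $\mathcal G$ be connected with $h\operatorname{diam}\mathcal G\le1/4$. Let $m(\nu)$ be the least number of vertices in a ball of radius $\nu$. Then*

$$\mathcal R(\mathcal G)\asymp\min_{\nu=0,1,2,\dots}\left\{n\nu^2h^2+\big(n/m(\nu)\big)^{1/3}\right\}.\tag{8}$$

*If $nh\le1/4$, then $\max_{\mathcal G}\mathcal R(\mathcal G)\asymp1+Z^{1/7}$, and the path attains this order.*

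*Proof.* For the upper bound, choose a maximal set of centers at pairwise distances greater than $2\nu$. Assign each vertex to a nearest center. Each cluster contains the ball of radius $\nu$ about its center and lies in the ball of radius $2\nu$. Now apply (7) with $q=\min\{4\nu,D\}$ and $m=m(\nu)$.

For the lower bound, let $B$ be a smallest ball of radius $\nu$ and mark only its center. Apply Lemma 3(a) with $q=\nu$ and $t=\min\{(\nu+1)h,\ n^{-1/3}m(\nu)^{-1/6}\}$. This gives

$$\mathcal R(\mathcal G)\gtrsim\min\left\{n(\nu+1)^2h^2,\ (n/m(\nu))^{1/3}\right\}.\tag{9}$$

Take the least $\nu$ for which the first entry is at least the second. Then (9) gives $\mathcal R(\mathcal G)\gtrsim(n/m(\nu))^{1/3}$. If $\nu\ge1$, then (9) at $\nu-1$ also gives $\mathcal R(\mathcal G)\gtrsim n\nu^2h^2$. This proves (8).

Every connected graph has $m(\nu)\ge\min\{\nu+1,n\}$, with equality for the path. The choice

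$$\nu_0=\lfloor n(1+Z)^{-3/7}\rfloor$$

bounds the minimum in (8) by $2(1+Z)^{1/7}$. On the path, for $\nu=\theta n\ge1$, the expression in (8) is at least $Z\theta^2+(2\theta)^{-1/3}\gtrsim Z^{1/7}$. For $\nu=0$ it equals $n^{1/3}\ge Z^{1/7}$, since $Z\le n/16$. ∎

**Theorem 3 (arbitrary switching).** *Under Assumption 1, if $nh\le1/4$, then*

$$\mathcal R_1\asymp1+\min\{Z,\ n^{1/3}\}.$$

*Proof.* Use (7) with either $(q,m)=(0,1)$ or $(q,m)=(n-1,n)$. For the lower bound, apply Lemma 3(a) to the signal of Lemma 4(a), with $M=n$ and $t=\min\{nh/2,\ n^{-1/3}\}$. ∎

Thus, under arbitrary switching, an order-optimal law can either turn at once or wait for complete information.

Lemma 4(a) changes the graph in every round. If each graph lasts even two rounds, interceptors that have not heard from one another must each have heard from a large private set.

**Lemma 7.** *Let the signal have dwell time $2$ and let $1\le q\le n$. Suppose $S_i(q)\cap I=\{i\}$ for all $i\in I$. Then there are pairwise disjoint sets $P_i\subseteq S_i(q)$, $i\in I$, with $|P_i|\ge q/6$.*

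*Proof.* For $0\le s\le q$, let $X_i(s)$ be the set of interceptors that have heard from $i$ after round $s$. Let $Y_i(s)$ be the set whose knowledge after round $s$ can reach $i$ by the end of round $q$. The sets $X_i(s)$ increase, and the sets $Y_i(s)$ decrease from $Y_i(0)=S_i(q)$. Define

$$W_i(s)=X_i(s)\cap Y_i(s),\qquad P_i=\bigcup_sW_i(s).$$

If $W_i(s)$ meets $W_j(s')$ with $s\le s'$, then $i\in S_j(q)$, so $i=j$. Hence the sets $P_i$ are disjoint.

As $s$ grows, each vertex enters $W_i(s)$ at most once and leaves at most once. The vertex $i$ always belongs to it. If $|P_i|=n$ we are done, so assume otherwise.

The first $q$ rounds contain at least $(q-1)/3$ disjoint pairs of rounds $s+1,s+2$ with the same graph. For such a pair, connectivity gives an edge from some $u\in W_i(s)$ to some $u'\notin W_i(s)$. Then $u'\in X_i(s+1)$. If $u$ does not leave during these two rounds, then $u\in Y_i(s+2)$, and the same edge gives $u'\in Y_i(s+1)$. In that case $u'$ enters.

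Each pair therefore produces an entry or a departure. It follows that $2(|P_i|-1)\ge(q-1)/3$, which implies the claim. ∎

**Lemma 8.** *If the signal has dwell time $2$, $1\le q\le n-1$, and $Q:=1/(\lambda q)\ge2$, then $H\lesssim QF^*$.*

*Proof.* Aligned interceptors contribute nothing to $H$, and those with $x_i\ge g_i/Q$ contribute at most $QF^*$. Divide the remaining interceptors into cells

$$C_{x,b}=\{i:\ x/2<x_i\le x,\ \ bx\le\tau_i<(b+1)x\},\qquad x\in2^{\mathbb Z},\ b\in\mathbb Z.$$

Give interceptor $j$ the weight $y_j^2$. Within a cell, $d_i-\tau_j\le2x$. By (6), each member therefore hears from members of its cell of total weight at most $\omega=2x^2/\lambda$.

For any nonempty subset $U$ of a cell,

$$\sum_{j\in U}y_j^2\sum_{i\in U:\,j\in S_i}y_i^2=\sum_{i\in U}y_i^2\sum_{j\in U\cap S_i}y_j^2\le\omega\sum_{i\in U}y_i^2.$$

So some $j\in U$ is heard by members of $U$ of total weight at most $\omega$. Starting from the whole cell, select such a $j$, delete it along with everyone it hears or is heard by, and repeat. Each step deletes weight at most $2\omega$. We obtain a set $I_{x,b}$ in which no member has heard from another, and

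$$\sum_{i\in C_{x,b}}\frac{y_i^2}{x_i}\le\frac2x\cdot2\omega\,|I_{x,b}|=\frac{8x}{\lambda}|I_{x,b}|.\tag{10}$$

Apply Lemma 7 to $I_{x,b}$. For $i\in I_{x,b}$, inequality (6) gives $\sum_{j\in S_i}(\tau_i-\tau_j)_+\le Qqx$. Hence at most $q/12$ members $j$ of $P_i$ have $\tau_i-\tau_j>12Qx$. At least $q/12$ members thus satisfy

$$\tau_i-12Qx\le\tau_j\le d_i\le\tau_i+x.\tag{11}$$

Each of these also satisfies

$$g_j\ge g_i-x_i>(Q-1)x_i\ge Qx/4.$$

For fixed $j$ and $x$, condition (11) allows at most $12Q+3\le14Q$ values of $b$. For each $b$, the sets $P_i$ are disjoint. Counting pairs $(j,b)$ gives

$$\frac q{12}\sum_b|I_{x,b}|\le14Q\,\#\{j:x\le4g_j/Q\}.$$

Insert this in (10) and sum over the powers of two $x$. The total contribution of the cells is

$$\lesssim\frac{Q}{\lambda q}\sum_j\ \sum_{x\le4g_j/Q}x\ \le\ 8Q\sum_jg_j\ \le\ 8QF^*.\qquad∎$$

**Theorem 4 (switching with a dwell time).** *Under Assumption 1, let $nh\le1/4$ and $k\ge2$. Put*

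$$\Phi(z)=1+Z^{1/7}+\min\{z^{1/5},\ (n/k)^{1/3}\}.$$

*Then*

$$\Phi\!\left(\frac{Z}{\ln^2(e+Z)}\right)\lesssim\mathcal R_k\lesssim\Phi(Z).$$

*Proof.* We first prove the upper bound. The first graph is held for at least $k$ rounds. Partition it as in Theorem 2 with $\nu=\min\{\lfloor k/4\rfloor,\nu_0\}$. The clusters have at least $\nu+1$ members, who hear from one another within $q=\min\{4\nu,n-1\}$ rounds. By (7),

$$\mathcal R_k\lesssim1+Z^{1/7}+(n/k)^{1/3}.$$

If $Z\ge32$, we may instead take $Q=Z^{1/5}$, $q=\lfloor n/Q^2\rfloor$ and $\lambda=1/(qQ)$. Since $Z\le n/16$, we have $1\le q\le n/4$. Also $n\lambda\le2Q$ and $nq^2h^2\le Z/Q^4=Q$. Lemmas 5 and 8 give $\mathcal R_k\lesssim Z^{1/5}$. If $Z<32$, Theorem 3 gives a bounded ratio. Taking the better tuning proves $\mathcal R_k\lesssim\Phi(Z)$.

For the lower bound, the fixed path gives $\mathcal R_k\gtrsim1+Z^{1/7}$. Put

$$R=\min\left\{\big(Z/\ln^2(e+Z)\big)^{1/5},\ (n/k)^{1/3}\right\}.$$

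It remains to show $\mathcal R_k\gtrsim R$ when $R\ge Z^{1/7}$ and $Z$ exceeds a large absolute constant. Choose

$$t=\tfrac14\sqrt{R/n},\qquad q=\lceil t/h\rceil,\qquad K=\lfloor R^{7/2}Z^{-1/2}\rfloor\ge1,$$

and write $W=n\sqrt{R/Z}$. Since $k\le n/R^3$, we have $2\le Kk\le W$. Since $t/h=W/4$, we have $q\le W$. Thus $M=q+4Kk\le5W\le n$ for large $Z$, and Lemma 4(b) applies.

Moreover, $K\le Z^{1/5}$. For large $Z$ this gives

$$KMt^2(1+\ln K)^2\le\frac{5R^5}{16Z}\ln^2(e+Z)\le1,$$

so Lemma 3(b) applies as well. Finally, $nt^2=R/16$ and $K/M\ge R^3/(10n)$, which gives $\beta/t\ge R$. Hence $\mathcal R_k\gtrsim R$. ∎

For comparison, fix $T_s=nh\in(0,1/4]$ and let $n$ grow. Theorems 2–4 then read as follows.

| Network | Least worst-case effort ratio |
|---|---|
| Arbitrary switching | $\Theta(n^{1/3})$ |
| Dwell time $2\le k\le n^{2/5}$ | $O(n^{1/5})$ and $\Omega(n^{1/5}/\ln^{2/5}n)$ |
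| Dwell time $n^{2/5}\le k\le n^{4/7}$ | $(n/k)^{1/3}$, up to a factor $O(\ln^{2/5}n)$ |
| Dwell time $k\ge n^{4/7}$, or the worst fixed graph | $\Theta(n^{1/7})$ |

If $T_s\le1/4$ is allowed to vary with $n$, the ratio in each of these classes is bounded exactly when $Z$ is bounded, that is, when $T_s=O(n^{-1/2})$. Simultaneous capture alone is achieved for every $T_s\le1/4$.

## V. Conclusions

Under Assumption 1, no choice of consensus gains or pitch–yaw allocation gives a bounded effort ratio as the swarm grows, so long as the initial time-to-go estimates determine the impact time. With link latency, we determined the best possible exponents over all distributed laws. They show that switching can be polynomially more expensive than every fixed connected graph, even when the signal is known in advance and each graph is held for many rounds.

A gap of at most a factor of order $\ln^{2/5}(e+Z)$ remains in Theorem 4. The constants are not optimized, so the results describe scaling rather than the performance of a small salvo. Our upper bounds also assume exact states and no saturation, and extending them to the time-to-go uncertainty of [1] is left open.
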